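# The Limits of Skolemisation for Intuitionistic Linear Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical Skolemisation removes eigenvariables by changing only quantifiers and terms. We ask when this is possible in first-order intuitionistic linear logic. We allow any computable translation that keeps the propositional skeleton, together with any test at the axioms whose constraints have a decidable solvability problem. Among the fragments containing ⊗, 1, ⊸, !, ∀ and ∃, such a Skolemisation exists exactly when none of the additives &, ⊕, ⊤, 0 is present. For &, the obstruction is a fixed skeleton with five atoms. Its provability problem reduces to two unification problems when there are no eigenvariable quantifiers, and is undecidable when there is one. If the skeleton may be enlarged by occurrences of one new unary predicate, then the whole logic has Skolem forms of quadratic size that need only ordinary unification.

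## 1 Introduction

A quantifier is *strong* if its rule introduces an eigenvariable, and *weak* if its rule asks for a witness. Skolem's theorem removes the strong quantifiers of a classical formula and leaves its propositional structure alone. A prover can then search propositionally and leave the rest to unification.

The classical recipe is unsound in linear logic. Lincoln's sequent [16]

∀x.(A ⊗ B(x)) ⊢ A ⊗ ∀u.B(u)

has no derivation, but acquires one when u becomes a constant. Bruni, Ritter and Schürmann [5] respond by annotating the atoms and checking an admissibility condition at the axioms. They treat the connectives ⊗, ⊸ and !, and their target is a calculus designed for the purpose.

A counterexample of this kind refutes only one recipe. Lincoln's sequent could instead be translated as

∀x.(A(x) ⊗ B(x)) ⊢ ∃z.(A(z) ⊗ B(f(z))).

This has the same propositional skeleton and no strong quantifier, and it is correctly rejected by the occurs check on x = z, x = f(z). We show that such a repair exists for every unit-free multiplicative formula, and for every goal of the logic programming language Lolli (Theorem 5). The question is therefore whether *some* translation, perhaps helped by *some* test at the axioms, works for the whole logic.

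Our main result is that none does. Consider the skeleton

• ⊸ !• ⊸ !(• ⊸ (• & 1) ⊸ 1) ⊸ !(• ⊸ 1) ⊸ 1.

However we fill in atoms and weak quantifiers, provability comes down to two unification problems. With a single strong quantifier it is undecidable. So no algorithm can remove that quantifier and keep the skeleton. The argument makes no assumption about the running time of the algorithm or about how it treats subformulas and proofs.

Section 2 recalls the logic, Section 3 defines what we accept as a Skolemisation, Section 4 gives our translations, Section 5 proves the results, and Section 6 discusses earlier work.

*Contributions:* We prove a dichotomy (Theorems 2 and 3). A fragment containing ⊗, 1, ⊸, !, ∀ and ∃ has a computable, skeleton-preserving Skolemisation with an effectively solvable axiom test if and only if it has no additive. We then show that one new unary predicate suffices to Skolemise the full logic within itself, with no test at all (Theorem 4). Two further limits complete the picture. With &, quantifier back-tracking can be NP-hard even when there is only one focused propositional derivation (Theorem 6). Without additives, a computable Skolemisation that stays inside the logic must introduce new weak quantifiers (Theorem 7).

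## 2 Intuitionistic Linear Logic

Formulas of ILL are built from atoms by ⊗, 1, ⊸, !, ∀, ∃ and the *additives* &, ⊕, ⊤, 0. IMELL is the first-order fragment without additives. It is the logic of [5] with the unit 1 added. There are infinitely many function and predicate symbols of each arity, including a constant o and tupling ⟨…⟩. Implication associates to the right, and bound variables are kept distinct.

An occurrence in a formula is *negative* if it lies in the antecedent of an odd number of implications, and *positive* otherwise. Positive ∀ and negative ∃ are strong, and the other quantifiers are weak.

We use the usual cut-free calculus for sequents Γ; Δ ⊢ C, where Γ is unrestricted and Δ is linear.

- The leaves are the *axioms* Γ; A ⊢ A with A atomic, and the rules 1R (Γ; · ⊢ 1), ⊤R (Γ; Δ ⊢ ⊤) and 0L (Γ; Δ, 0 ⊢ C).
- The rules ⊗R and ⊸L divide Δ between their premises. The left premise of ⊸L proves the antecedent of the implication.
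- The rules &R and ⊕L pass all side formulas to both premises.
- The rule !L moves a hypothesis into Γ, *copy* adds a member of Γ to Δ, and !R requires Δ to be empty.
- The eigenvariable of ∀R or ∃L must not occur in the conclusion.

A sentence F is *provable* if ·; · ⊢ F is derivable. Every formula in such a derivation descends from a subformula occurrence of F and is an instance of it.

For focusing, formulas are polarised:

N ::= A⁻ | P ⊸ N | N & N | ⊤ | ∀x.N | ↑P

P ::= A⁺ | P ⊗ P | 1 | P ⊕ P | 0 | !N | ∃x.P | ↓N

A sequent is *stable* if its linear hypotheses have the form A⁺ or ↓N and its succedent has the form A⁻ or ↑P.

A *focusing phase* selects one formula of a stable sequent and decomposes it by non-invertible rules. Each branch of the phase ends in 1R, in an axiom Γ; [A⁻] ⊢ A⁻ or Γ; A⁺ ⊢ [A⁺], or by releasing the focus. The focus is released at ↑P on the left, and at ↓N or !N on the right.

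An *inversion phase* decomposes the released formula by invertible rules, in a fixed order, until every open branch is stable. Weak quantifiers are opened in focusing phases and strong ones in inversion phases.

**Theorem 1 (Focusing [1, 7, 15]).** For every polarisation, a sentence is provable if and only if it has a focused derivation.

*Remark 1* (Schellinx [21]). For ILL sentences without 0, cut-free derivations in two-sided classical linear logic are already intuitionistic. By induction from the leaves, no sequent in such a derivation has an empty succedent. By induction from the root, each then has exactly one succedent formula.

*Example 1.* The sequent ∃u.A(u); · ⊢ ∃x.(A(x) & 1) is not derivable. The witness for x must be an eigenvariable u, so A(u) must be produced below &R. It then also reaches the premise with succedent 1, where nothing consumes it. Adding ∀v.(A(v) ⊸ 1) to Γ makes the sequent derivable.

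Thus an eigenvariable needed in one premise creates an obligation in the other. A Skolem term creates no such obligation, since the atom containing it can be produced inside the left premise. Our impossibility proof iterates this effect. □

## 3 Skolemised Intuitionistic Linear Logic

A sentence is *weak* if it has no strong quantifier. The *skeleton* of a formula is obtained by deleting all quantifiers and replacing every atom by •.

**Definition 1 (Tests and schemes).** A *test* is a binary relation R on closed atoms. A *scheme* of a weak sentence is a derivation in which each quantifier inference uses its own new variable as witness, and in which Γ; A ⊢ B counts as an axiom for any atoms A and B. A scheme is *R-solvable* if some closed substitution θ satisfies R(Aθ, Bθ) at all its axioms.

**Definition 2 (Skolemisation).** A *local Skolemisation* of a class of sentences consists of a computable map F ↦ F† and a test R such that, for F in the class:

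- **(S1)** F† is weak and has the skeleton of F.
- **(S2)** F is provable if and only if F† has an R-solvable scheme.
- **(S3)** Given F and a scheme of F†, it is decidable whether the scheme is R-solvable.

It is *pure* if R is equality. In that case (S2) says that F and F† are equiprovable, and (S3) holds by unification.

The definition is deliberately generous. The map may inspect the whole sentence, replace predicates and terms at will, and insert, move or delete weak quantifiers. The test may be equality modulo any theory with decidable unification, such as associativity, or it may impose any constraints whose satisfiability is decidable. Some condition like (S3) is necessary, since otherwise the test could simply ask whether F is provable.

Our positive results use the following form of the familiar argument for dynamic Skolemisation [17, 19, 22].

**Definition 3 (Freshness).** A *ground derivation* of F instantiates all quantifiers, strong and weak, with closed terms and ignores the eigenvariable condition. It is *fresh* if the term used by each strong inference

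- has a head symbol that does not occur in F,
- is not a subterm of the witness of any weak inference below it, and
- differs from the term used by any strong inference below it.

**Lemma 1 (Freshness).**

(i) A fresh ground derivation of F yields a derivation of F with the same rules.

(ii) A derivation of F yields a ground derivation with the same rules. Working upwards from the root, we may choose any closed term at each strong inference.

(iii) Given a tree of inferences for F with its terms left open, it is decidable whether the terms can be chosen so as to give a derivation.

*Proof.* (i) In every term, replace each maximal subterm t whose head does not occur in F by a variable vₜ. This replacement commutes with instantiating the terms of F, so it preserves axioms and rule instances.

If vₜ occurs in the conclusion of an inference, then t is a subterm of a weak witness below that inference, or is the term of a strong inference below it. Freshness therefore gives the eigenvariable condition.

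(ii) Carry a closing substitution up each branch. An eigenvariable does not occur in the conclusion of its inference, so it can be given any value there. Give other new variables the value o.

(iii) Give each weak inference an unknown. Give each strong inference the term f(x₁, …, xₖ), where f is a new symbol of its own and the xᵢ are the unknowns below it. Every closed unifier of the axioms gives a fresh ground derivation. By (i) and (ii), the tree can be completed exactly when a unifier exists. □

## 4 Skolemisation

We define three translations. The first covers all of ILL but adds atoms. The second is pure and covers Lolli. The third is local and covers IMELL.

**Passing a history through the context.** Let K be a new positive unary predicate. Let s be a new function symbol, and let fᵤ be a new function symbol for each strong variable u. We define skL(w; F) and skR(w; F) for polarised formulas on the left and on the right. The term w records the witnesses chosen so far.

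Both maps fix atoms and units and commute with ⊗, &, ⊕ and ⊸, changing side in the antecedent of ⊸. In the remaining cases, ♯ stands for ↓ or !, and z is a new variable.

| Left | Right |
|---|---|
| skL(w; ∀x.N) = ∀x. skL(⟨x,w⟩; N) | skR(w; ∃x.P) = ∃x. skR(⟨x,w⟩; P) |
| skL(w; ∃u.P) = skL(w; P){fᵤ(w)/u} | skR(w; ∀u.N) = skR(w; N){fᵤ(w)/u} |
| skL(w; ♯N) = ♯∀z.(K(z) ⊸ skL(z; N)) | skR(w; ↑P) = ↑∃z.(K(z) ⊗ skR(z; P)) |
| skL(w; ↑P) = ↑(K(s(w)) ⊗ skL(w; P)) | skR(w; ♯N) = ♯(K(s(w)) ⊸ skR(w; N)) |

For a sentence polarised as N, put sk(N) = K(s(o)) ⊸ skR(o; N). Each focusing phase reads the history from K and writes back a longer one. Since K is linear, an outdated history cannot be reused.

**Passing a history through the atoms.** The clauses and goals of Lolli [11] are

D ::= A | ⊤ | D & D | G ⊸ D | ∀x.D

G ::= A | 1 | ⊤ | G ⊗ G | G & G | G ⊕ G | !G | D ⊸ G | !D ⊸ G | ∃x.G | ∀u.G

Here every use of a clause matches its head against the current goal, so an extra argument can replace K. Let f be a new symbol and define:

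| Clauses | Goals |
|---|---|
| cl(z,w; p(t̄)) = p(t̄, z) | gl(w; p(t̄)) = p(t̄, w) |
| cl(z,w; ∀x.D) = ∀x. cl(z,⟨x,w⟩; D) | gl(w; ∃x.G) = ∃x. gl(⟨x,w⟩; G) |
| cl(z,w; G ⊸ D) = gl(w; G) ⊸ cl(z,w; D) | gl(w; ∀u.G) = gl(f(w); G){f(w)/u} |

The maps commute with the other connectives, and a clause D assumed in a goal becomes ∀z. cl(z,z; D). Put G† = gl(o; G).

**Labelling atoms by their place in a net.** In an IMELL derivation of F, the subformula instances form a tree of *nodes* with root F. The children of a negative ! node are its copies, numbered 1, 2, …. The children of any other node are its immediate subformulas. The axioms pair off the atomic nodes.

This tree and pairing, with terms forgotten, is the *net* of the derivation. The *address* of a node consists of its occurrence in F and the list of copy numbers leading to it.

A *move* goes from a node to its parent, from a node other than a negative ! to one of its children, or across an axiom. A derivation is *lean* if every node can be reached from the root by moves.

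Fix an effective injective coding ⌜·⌝ by closed terms. To obtain F†, delete the quantifiers of F, put ∃z in front, and replace each negative !B by !∀c.B, with a new variable c each time. Then replace the atom occurrence i by

p(⌜F⌝, z, ⌜i⌝, c̄),

where c̄ lists the variables of the negative ! connectives that enclose i.

The test R₀ relates p(⌜F⌝, z, ⌜i⌝, c̄) to p(⌜F⌝, z, ⌜j⌝, c̄′) when z codes the net of a lean derivation of F in which the addresses (i, c̄) and (j, c̄′) are paired. It relates nothing else.

This is the universal proof labelling scheme of distributed computing [14], applied to nets. It serves to locate the boundary of the impossibility theorem and is not meant as an efficient procedure. The substantial point will be (S3).

## 5 Meta Theory

### 5.1 Impossibility

For each additive κ, let Σ(κ) be the skeleton

a ⊸ !G ⊸ !(c ⊸ Q ⊸ 1) ⊸ !(e ⊸ 1) ⊸ 1,

where lower-case letters name the atom positions, and G and Q are as follows.

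| κ | G | Q |
|---|---|---|
| & | b | d & 1 |
| ⊕ | b | ((d ⊸ 1) ⊕ 1) ⊸ 1 |
| ⊤ | b ⊗ !b′ | !(d ⊗ ⊤) |
| 0 | b ⊗ !b′ | !(d ⊗ (0 ⊸ 1)) |

The occurrences a, b, b′ are negative and c, d, e are positive. We use the same letters for their descendants.

Consider a derivation or scheme of a sentence with skeleton Σ(κ), whose quantifiers may stand anywhere. The rules &L and ⊕R do not occur. Suppose that an atom lies in a linear hypothesis or in the succedent, and is not under a negative !. Then every inference with premises passes it on to at least one premise, in a position of the same kind. We can therefore *follow* the atom up to a leaf.

The *trunk* consists of the sequents reached from the root without entering the left premise of &R or ⊕L, or the premise of !R.

**Lemma 2 (Trunk).**

(i) Suppose a or b occurs in a trunk sequent, outside Γ and not under !. Then it can be followed within the trunk to an axiom. The succedent of every trunk axiom is c or e.

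(ii) Suppose a trunk axiom has succedent c. Then the ⊸L inference that released this c has its right premise S in the trunk. The atom d of the same copy can be followed from S to an axiom.

*Proof.* (i) Follow the atom, choosing the right premise at &R and ⊕L. We never meet !R, since the atom is not inside Q and !R has no linear hypotheses. The constants ⊤ and 0 are exposed only above !R, so the leaf is neither ⊤R nor 0L. It is not 1R either, because the atom is still present. Hence it is an axiom. In all four cases, d can become a succedent only outside the trunk.

(ii) The ⊸L inference lies below the axiom, so its conclusion and both its premises are in the trunk. The premise S contains the residue Q ⊸ 1, possibly quantified. Follow its atom d.

The only !R we can meet is the one for this instance of Q. So the only ⊤ or 0 that could be exposed on the branch belongs to this instance, and ⊗R sends it to the other premise. The leaf is again an axiom. □

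**Lemma 3 (Collapse).** From a weak sentence W with skeleton Σ(κ), one can compute at most three schemes with the following property. For every test R, if W has an R-solvable scheme, then one of these is R-solvable. Two schemes suffice when κ is & or ⊕.

*Proof.* Consider the following conditions on a closed substitution θ for the bound variables of W:

1. R(aθ, eθ);
2. R(aθ, cθ) and R(bθ, dθ);
3. R(aθ, cθ) and R(b′θ, dθ), when κ is ⊤ or 0.

*Each condition is the solvability condition of a scheme.* First decompose W until a is the only linear hypothesis and the three !-hypotheses are in Γ. Throughout, open quantifiers as they are met.

For (1), copy e ⊸ 1, pair a with e, and finish by 1L and 1R.

For (2) and (3), copy c ⊸ Q ⊸ 1 and pair a with c. Prove Q from the empty linear context, and finish by 1L and 1R. The proof of Q is as follows.

- For &, apply &R. In the left premise, copy G and pair b with d. Close the right premise by 1R.
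- For ⊕, apply ⊸R and ⊕L. In the left premise, apply ⊸L, copy G and pair b with d. The other two branches are 1 ⊢ 1.
- For ⊤ and 0, apply !R, copy G, and apply ⊗L, !L and ⊗R. Pair d with b, or with a copy of b′. The second premise of ⊗R absorbs any remaining hypothesis, by ⊤R or by ⊸R and 0L.

In each scheme, every quantifier governing a paired atom is opened exactly once. So the scheme is R-solvable exactly when some θ satisfies the corresponding condition.

*Every solved scheme satisfies one of the conditions.* Fix a scheme of W and apply a solution to it.

Call *spine* the chain of subformulas reached from the top of W by passing through quantifiers and into consequents. Only &R and ⊕L send a linear hypothesis or a succedent to two premises. These rules act on parts of Q, so they occur only above the left premise of some ⊸L, where no spine formula remains. Hence each quantifier on the spine receives at most one witness in the whole scheme. Moreover, different hypotheses of W share only spine variables.

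By Lemma 2(i), we can follow a to a trunk axiom. If its succedent is e, the witnesses for these instances of a and e combine into one substitution satisfying (1).

Otherwise its succedent is c. Take S as in Lemma 2(ii) and follow d to an axiom. The atom a went into the left premise of the ⊸L inference and is not under !, so it occurs neither in S nor above S. The partner of d is therefore b or b′.

The instances of c and d agree on their common variables, because both descend from the principal formula of that ⊸L. Apart from these, the four atoms share only spine variables. Their witnesses therefore combine into one substitution satisfying (2) or (3). □

We now show that one strong quantifier makes the same skeletons undecidable. Given terms *init*, *l*, *r* and *fin*, a *chain* is a sequence of terms t₀, …, tₙ such that

- t₀ is an instance of *init*,
- each pair (tᵢ, tᵢ₊₁) is an instance of the pair (*l*, *r*), and
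- tₙ is an instance of *fin*.

The next lemma is the encoding of Hanschke and Würtz [10]. We include the proof because we need the size condition.

**Lemma 4 (Chains).** The existence of a chain is undecidable, even when *r*θ is smaller than *l*θ for every θ.

*Proof.* Let (α₁,β₁), …, (αₘ,βₘ), with m ≥ 1, be an instance of Post's correspondence problem. Treat letters as unary function symbols and write :: for list construction. Put

next(X,Y;E) = ⟨α₁X, β₁Y⟩ :: … :: ⟨αₘX, βₘY⟩ :: E,

and define

- *init* = ⟨next(o,o;E), E⟩,
- *l* = ⟨⟨X,Y⟩ :: T, next(X,Y;E)⟩,
- *r* = ⟨T, E⟩,
- *fin* = ⟨⟨Z,Z⟩ :: T, E⟩.

The size condition is clear. Let p₀, p₁, … enumerate breadth first the pairs of words given by non-empty index sequences. By induction, the i-th term of a chain has the form

tᵢ = ⟨pᵢ :: … :: pₖ :: Eᵢ, Eᵢ⟩, where k = m(i+1) − 1.

A step from tᵢ to tᵢ₊₁ imposes exactly the equation Eᵢ = next(X,Y;Eᵢ₊₁), where pᵢ = ⟨X,Y⟩. For any n, these equations can be solved backwards from Eₙ = o. Finally, tₙ is an instance of *fin* exactly when the two components of pₙ are equal. □

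Let G(z,u) be G with b = A(z,u) and b′ = B(z,u). Let Q(t,x) be Q with d = A(t,x) if κ is & or ⊕, and with d = B(t,x) if κ is ⊤ or 0. Writing ȳ for the variables of the four terms, define

- H₁ = ∀z.∃u. G(z,u),
- H₂ = ∀ȳ v x. (A(*l*,v) ⊸ Q(*r*,x) ⊸ 1),
- H₃ = ∀ȳ v. (A(*fin*,v) ⊸ 1),
- F = ∃ȳ. (A(*init*,o) ⊸ !H₁ ⊸ !H₂ ⊸ !H₃ ⊸ 1).

The sentence F has skeleton Σ(κ), and ∃u is its only strong quantifier.

**Lemma 5 (Encoding).** Under the size condition of Lemma 4, F is provable if and only if there is a chain.

*Proof.* Let t₀, …, tₙ be a chain. We show by downward induction on i that Γ; A(tᵢ,w) ⊢ 1 is derivable for every term w and every Γ containing H₁, H₂, H₃. The case i = 0 then proves F.

For i = n, use H₃. For i < n, use H₁ to obtain G(tᵢ₊₁,u) with u new, and decompose it. Then use H₂ with x = u to consume A(tᵢ,w). It remains to derive

A(tᵢ₊₁,u), Q(tᵢ₊₁,u) ⊸ 1 ⊢ 1.

Apply ⊸L.

- For & and ⊕, send the atom to the proof of Q. In the left premise of the additive rule it is paired with d. In the right premise the induction hypothesis applies, after 1L in the case of ⊕.
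- For ⊤ and 0, prove Q from the unrestricted hypothesis B(tᵢ₊₁,u). Send the atom to the other premise, and use 1L and the induction hypothesis.

Conversely, take a derivation of F. It begins with the inferences for ∃ȳ, which fix the atom a as A(t₀,o) for an instance t₀ of *init*. Let Z be the set of first arguments of the atoms in trunk axioms. By Lemma 2(i), t₀ ∈ Z. We claim:

> Every t ∈ Z is an instance of *fin*, or has the form *l*θ with *r*θ ∈ Z.

Take a trunk axiom with first argument t. If its succedent is e, then t is an instance of *fin*.

Otherwise its succedent is c, so t = *l*θ. The trunk sequent S of Lemma 2(ii) contains Q(*r*θ,w) ⊸ 1 for some term w. Follow d to an axiom. Its partner there has the arguments (*r*θ,w). If the partner is a, then *r*θ = t₀ ∈ Z.

If the partner is b or b′, then it comes from an ∃L inference on the same branch, which has eigenvariable w and introduces G(*r*θ,w). Every sequent from S up to the axiom contains d, and hence contains w. By the eigenvariable condition, the conclusion of this ∃L lies strictly below S. Its premise is therefore in the trunk. Lemma 2(i), applied to the atom A(*r*θ,w) in that premise, gives *r*θ ∈ Z. This proves the claim.

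Apply the claim repeatedly, starting from t₀. The terms decrease in size, so we reach an instance of *fin* and obtain a chain. □

**Theorem 2 (Impossibility).** For each κ ∈ {&, ⊕, ⊤, 0}, the class of sentences with skeleton Σ(κ) and one strong quantifier has no local Skolemisation.

*Proof.* Suppose it has one. Given F, compute F†, which by (S1) is weak and has skeleton Σ(κ). Compute the schemes of Lemma 3 and decide their solvability by (S3). By (S2), this decides whether F is provable, contradicting Lemmas 4 and 5. □

Remark 1 applies to schemes as well as to derivations. So for κ = &, ⊕, ⊤, the theorem also holds when provability and schemes are those of two-sided classical linear logic.

### 5.2 Soundness and Completeness

We first show that the additives are the only obstruction.

**Lemma 6 (Lean derivations).** Every provable IMELL sentence has a lean derivation.

*Proof.* Given a derivation, let Y be the set of nodes reachable from the root. Call an inference *retained* if its principal node is in Y. For copy, we ask instead that the new copy be in Y. Since Y is closed under taking parents, the children of a node outside Y are outside Y.

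Restrict each sequent by deleting its hypotheses outside Y. If its succedent is outside Y, replace the succedent by an auxiliary 1. We show by induction that the restricted sequent has a derivation consisting of the retained inferences above it, together with one auxiliary 1R if the succedent was replaced.

- The two atoms of an axiom are both in Y or both outside it. A leaf that is not retained becomes the auxiliary 1R.
- A retained inference can be applied again. Deleting formulas preserves the side conditions, and a retained copy has its parent in Y.
- For an inference with one premise that is not retained, the premise and the conclusion have the same restriction.
- For a ⊗R or ⊸L that is not retained, the premises restrict to Γ; Δ₁ ⊢ 1, with 1 auxiliary, and Γ; Δ₂ ⊢ C. The conclusion restricts to Γ; Δ₁, Δ₂ ⊢ C.

In the last case, rename the eigenvariables of both derivations to new ones. The branch of the first derivation that leads to its auxiliary 1R consists of left rules and copies. Along this branch, add Δ₂ and replace 1 by C. Then replace the auxiliary 1R by the second derivation, with its unrestricted context weakened as needed.

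At the root we obtain a derivation whose net is the original net restricted to Y. This derivation is lean. □

**Theorem 3 (Dichotomy).** Let X ⊆ {&, ⊕, ⊤, 0}. The extension of IMELL by X has a local Skolemisation if and only if X is empty.

*Proof.* If X is not empty, apply Theorem 2. For IMELL, take the third translation of Section 4 with the test R₀. Condition (S1) is clear.

*(S2).* If F is provable, take a lean derivation and delete its quantifier inferences. Instantiate z with the code of its net, and instantiate the variable c of each copy with the number of that copy. This gives a solved scheme of F†.

Conversely, if a solved scheme has an axiom, then the value of z shows that F is provable. If it has no axiom, delete its quantifier inferences and open the quantifiers of F when they are needed, with new eigenvariables and arbitrary witnesses. This gives a derivation of F.

*(S3).* First, R₀ is decidable. Only finitely many trees of inferences have a given net, and Lemma 1(iii) decides each of them.

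Now let π be a scheme with k copy inferences. If π has no axiom, it is solvable. Otherwise, in any solution, z codes the net 𝒩 of a lean derivation. We bound the size of 𝒩.

In the solution, each copy in π has a list c̄ of values for its own variable and those of the enclosing copies. Say that this copy *claims* the nodes of 𝒩 that have the list c̄ and whose occurrence lies in the copied formula, under no further negative !. The root of π claims nodes in the same way, with the empty list.

The root of 𝒩 is claimed, and the claimed nodes are closed under moves:

- A permitted child is claimed by the same copy.
- A parent is claimed by the same copy, or by the enclosing copy or root.
- A claimed atom has the address carried by some atom of π. That atom lies in an axiom of π, and R₀ forces its partner to carry the address paired with it in 𝒩. So the paired node is claimed too.

By leanness, every node is claimed. Hence 𝒩 has at most |F|·(k+1) nodes. This leaves a computable finite set of possible values for z and for the other variables occurring in axioms, and we can try them all. □

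The solvability of these schemes depends only on their copies and axiom links. It does not depend on the order of their inferences.

Next we show that a small change of skeleton avoids Theorem 2 altogether.

**Theorem 4 (Skolem form).** Let N be a polarised ILL sentence. Then sk(N) is a weak ILL sentence of size O(|N|²), whose only new predicate is K, and N is provable if and only if sk(N) is. Moreover, the two sentences have the same focused derivations, once terms, quantifier inferences and the inferences that read and write K are erased.

*Proof.* The terms w have size O(|N|) and contain no strong variables. This gives the size bound.

Along a branch of a ground focused derivation of N, define the *history* h as follows. It starts as o. A weak inference with witness t changes it to ⟨t,h⟩. The end of an inversion phase changes it to s(h). Call the derivation *canonical* if every strong inference on a variable u uses the term fᵤ(h).

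We claim that the focused derivations of sk(N) with closed witnesses correspond to the canonical derivations of N. The invariant is that a stable sequent of the former is the translation of a stable sequent of the latter, together with exactly one linear atom K(h), where h is the current history. This holds after the first inversion phase.

A focusing phase on a translated formula starts by instantiating z and proving K(z) under focus. Since K is positive, this forces z = h and consumes K(h). The phase then applies the same rules as the original phase, to the same linear hypotheses. In particular, the axioms, 1R and !R apply in the same circumstances. Throughout the phase, the instance of w is the current history.

Wherever the focus is released, one inference adds K(s(w)) to the context. Inversion then proceeds as in the original, with fᵤ(w) already substituted for each strong variable u that it opens. Each branch either closes by ⊤R or 0L, or reaches a stable sequent satisfying the invariant. This proves the claim, in both directions.

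By Lemma 1(ii), every focused derivation of N can be made canonical.

Conversely, every canonical derivation is fresh. All weak witnesses below a strong inference are subterms of its history h, so none of them contains fᵤ(h). The history grows strictly between inversion phases, and one inversion phase opens each quantifier of N at most once on each branch. So no two strong inferences on a branch use the same term. Lemma 1(i) and Theorem 1 complete the proof. □

**Corollary 1 (Herbrand theorem).** A polarised ILL sentence N is provable if and only if, for some finite non-empty set T of closed terms, the following propositional formula is provable: take sk(N), and replace each ∀ by the & and each ∃ by the ⊕ of its instances over T.

*Proof.* The only quantifier rules in a derivation of sk(N) are ∀L and ∃R. With witnesses in T, they correspond to &L and ⊕R. Every derivation can be closed and uses finitely many witnesses. □

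For two fragments, neither a new atom nor a test is needed. The *linking* of a multiplicative derivation is the bijection between positive and negative atom occurrences given by its axioms.

**Theorem 5 (Pure Skolemisation).** The following classes have pure Skolemisations computable in polynomial time:

(i) the closed goals of Lolli;

(ii) the sentences built from atoms by ⊗, ⊸, ∀ and ∃.

In (ii), F† is an existential prefix followed by a quantifier-free formula, and the derivations of F and of F† have the same linkings.

*Proof.* (i) Uniform derivations are complete for Lolli [11]. They decompose a non-atomic goal by its right rule. They prove an atomic goal by decomposing one clause down to a matching head.

In a uniform derivation of gl(o; G), matching a head against a goal p(t̄,h) forces z = h. These derivations therefore correspond to the ground uniform derivations of G in which each ∀R uses f(h). Here the history h starts as o, changes to ⟨t,h⟩ at a weak inference with witness t, and changes to f(h) at ∀R. The history contains every term used below on the branch, so such derivations are fresh. Now apply Lemma 1(i) and (ii).

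(ii) We may assume that F has equally many positive and negative atoms. Otherwise its skeleton, read with one propositional atom, is unprovable and serves as F†.

Hughes [12] shows that one can decide in quadratic time whether a linking comes from a cut-free derivation in unit-free first-order multiplicative linear logic. By Remark 1, this applies to F. We can therefore construct in polynomial time a Boolean circuit with an input eᵢⱼ for each positive atom i and negative atom j. On a linking, it outputs true exactly when the linking does *not* come from a derivation of F.

Push negations to the inputs and replace ¬eᵢⱼ by the disjunction of the eᵢₖ with k ≠ j. The circuit is now monotone, with binary AND gates, and has the same values on linkings.

We express it by equations, following Dwork, Kanellakis and Mitchell [9]. Give each gate g, including the inputs, variables a[g], b[g] and m[g]. Assign a pair to each wire:

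- a wire into an OR gate g has the pair (a[g], b[g]);
- the two wires into an AND gate g have the pairs (a[g], m[g]) and (m[g], b[g]);
- the output wire has a pair of distinct constants.

If the wires leaving g have the pairs (c₁,d₁), …, (cₖ,dₖ), take the equations a[g] = ⟨c₁,…,cₖ⟩ and b[g] = ⟨d₁,…,dₖ⟩. Let E be the set of all these equations.

Add to E the equation a[g] = b[g] for each true input g. The resulting system is solvable exactly when the output is false. Indeed, by induction from the inputs, every solution has a[g] = b[g] at each true gate. So a true output would equate the two constants.

If the output is false, use E to define the variables backwards from the output. At an AND gate put m[g] = a[g] if its first input is true, and m[g] = b[g] otherwise. Backward induction shows that every wire leaving a true gate has equal components. Hence a[g] = b[g] at all true gates, including the true inputs.

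Now delete the quantifiers of F and give all its atoms one new predicate. This predicate has one argument for each equation of E. There, positive atoms carry the left-hand side and negative atoms the right-hand side. It also has one argument for each input g = eᵢⱼ. There, atom i carries a[g], atom j carries b[g], and every other atom carries a variable used nowhere else. Let F† be the existential closure.

Apart from binding variables used only once, the axioms of a linking impose exactly the system above. So a linking comes from a derivation of F† if and only if it comes from a derivation of the skeleton and makes the circuit false. These are exactly the linkings of derivations of F. □

### 5.3 Back-tracking and New Variables

Theorem 4 preserves the focusing choices of the original sentence, including those caused by quantifiers. The aim of [5] is to remove such choices as well. One might try to search through the focused derivations of the propositional *erasure*, obtained by deleting quantifiers and arguments, and to apply a global test to each. With &, no such test can be efficient unless P = NP.

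**Theorem 6 (Back-tracking).** Write Aⁿ for the tensor of n copies of A. Provability is NP-hard for sentences whose erasure has the form !A ⊸ (Aⁿ & Aⁿ). When A is negative and shifts are inserted only where needed, this erasure has exactly one focused derivation.

Hence, for this polarisation and unless P = NP, there is no polynomial-time predicate of F and π such that F is provable exactly when the predicate holds for some focused derivation π of its erasure.

*Proof.* A focused derivation of the erasure first applies ⊸R, !L and &R. It cannot focus on the negative atom A until the goal is A. So it focuses on the tensor in each premise, and closes each factor by one copy and an axiom. This derivation is unique and can be written down in polynomial time.

Given terms s₁, …, sₙ and t₁, …, tₙ with variables ȳ, let F be

!(∀z.∃u.A(z,u)) ⊸ ∃ȳ x̄ x̄′. ((⊗ᵢ A(sᵢ,xᵢ)) & (⊗ᵢ A(tᵢ,x′ᵢ))).

We claim that F is provable exactly when some substitution makes the multisets {sᵢ} and {tᵢ} equal. Given such a substitution, generate the n atoms first and then choose the witnesses.

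Conversely, consider the &R inference of a derivation. Each axiom above it uses an atom A(t,u) whose eigenvariable u occurs in every succedent from the &R up to that axiom. So this atom was generated below the &R. Every atomic linear hypothesis present at the &R is consumed exactly once in each premise. The two multisets are therefore equal.

Finally, we reduce 3-colourability to this problem. For each edge e = {v,w}, put ⟨e, y(v), y(w)⟩ and five new variables among the sᵢ, where e is a constant and y(v) is a variable for the vertex v. Among the tᵢ, put the six terms ⟨e, γ, γ′⟩ with γ and γ′ distinct colours. The multisets can be made equal exactly when the graph is 3-colourable. □

Unlike Skolem's translation, ours all introduce weak quantifiers. This cannot be avoided within IMELL, even if the skeleton may change arbitrarily. We use the theorem of Bizière, Leroux and Sutre [4] that reachability in branching vector addition systems is decidable. By [8], it implies that quantifier-free IMELL is decidable.

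**Theorem 7 (New variables).** Provability is undecidable for IMELL sentences all of whose quantifiers are strong. Hence no computable map sends these sentences to equiprovable quantifier-free IMELL sentences.

*Proof.* We simulate a zero test by abandoning a private name, as in [6, 20]. Take a two-counter machine with initial state q₀ and counters initially zero. Assume that its halting state q₁ is entered only after consecutive zero tests of both counters. Halting is undecidable for such machines.

Translate an instruction from q to q′ on counter j as follows:

- increment: q ⊗ Tⱼ(u) ⊸ q′ ⊗ Tⱼ(u) ⊗ C(u);
- decrement: q ⊗ Tⱼ(u) ⊗ C(u) ⊸ q′ ⊗ Tⱼ(u);
- zero test: q ⊗ Tⱼ(u) ⊸ q′ ⊗ Eⱼ.

Let Mⱼ = ∃u.(Tⱼ(u) ⊗ !I₁ ⊗ … ⊗ !Iₖ), where I₁, …, Iₖ translate the instructions on counter j. Consider the sentence

!(E₁ ⊸ M₁) ⊸ !(E₂ ⊸ M₂) ⊸ (q₀ ⊗ E₁ ⊗ E₂) ⊸ (q₁ ⊗ E₁ ⊗ E₂).

With positive atoms, a focused derivation is a sequence of rewriting steps on a multiset of atoms, ending in exactly q₁, E₁, E₂. A halting run gives such a sequence: before an instruction on counter j, rewrite Eⱼ to Mⱼ if Eⱼ is present.

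Conversely, at each stage of such a sequence there is one state atom and, for each j, either Eⱼ or one atom Tⱼ(u). Once a zero test consumes Tⱼ(u), that atom never returns, because u stays in Γ and cannot be an eigenvariable again. Any remaining C(u) could then never be consumed, so there is none.

Read counter j as the number of atoms C(u) when Tⱼ(u) is present, and as zero when Eⱼ is present. The sequence is then a correct halting run. □

## 6 Conclusion

Over IMELL, each of the four additives rules out every computable Skolemisation that keeps the skeleton and uses an effectively solvable test at the axioms. Without additives such a Skolemisation exists, and with one new predicate the full logic has Skolem forms. We leave open whether IMELL has a *pure* Skolemisation.

*Related work:* The question comes from Bruni, Ritter and Schürmann [5]. Their calculus is not literally an instance of Definition 2, because its copy rule renames eigenvariables and its sequents carry a substitution. Theorem 2 does not exclude extending such machinery to the additives. It shows that something beyond decorated atoms and an axiom test is then required, and Theorem 6 limits what can be gained.

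We could not use [5] for the positive half of Theorem 3, because its admissibility condition appears to need repair. If the second clause of that condition ranges over all variables of the substitution, it rejects the derivable sequent

C, ∀x.B(x) ⊢ C ⊗ ∀u.B(u)

at the axiom for C. If it ranges only over the variables of the axiom at hand, it accepts the underivable sequent

∀x.(A ⊗ B(x)), A ⊸ C ⊢ C ⊗ ∀u.B(u),

since no axiom mentions both x and the left branch of the tensor on the right.

The closest impossibility result we know is Iemhoff's [13]. She excludes Skolemisation methods for intuitionistic logic that are *strict*, which is a condition on Kripke models. Theorem 2 has no semantic hypothesis and constrains the skeleton instead. Baaz et al. [2] characterise the intermediate logics in which the standard method works. Baaz and Iemhoff [3] add an existence predicate to remove strong existential quantifiers in intuitionistic logic. Cintula, Diaconescu and Metcalfe [24] give a parallel method for substructural logics that satisfy witnessing conditions.

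Wallen's prefixes [23] are the standard example of moving non-permutabilities into constraints on atoms. Enforcing eigenvariable conditions by the occurs check *during search* is well known; see Paulson [19], Shankar [22], and Lincoln and Shankar [17]. Theorems 4 and 5(i) compile that technique into the formula. Passing an explicit list of eigenvariables is also used in encodings of object logics [18]. Hughes's unification nets [12] give a global test for the multiplicative fragment, and Theorem 5(ii) turns this test into plain unification.

*Applications:* By Theorem 4, a prover for ILL that implements only weak quantifiers and unification with the occurs check can handle the whole logic after one preprocessing pass, with the same focusing choices. By Theorem 5(i), the same holds for Lolli with one extra argument per predicate. Reading B → C as !B ⊸ C and ∧ as &, this also gives a pure Skolemisation of the (→, ∧, ∀) fragment of intuitionistic logic.
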